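# The Homogeneous and Self-Dual Embedding Can Make Path Following Exponential on Generalized Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** For generalized network flows, every ordinary central path can be followed in a number of steps polynomial in the dimension. We show that the homogeneous and self-dual embedding can destroy this property, which answers a question of Dadush, Koh, Natura, Olver and Végh. We construct networks with $O(k)$ arcs, and data of exponential bit length, with the following behavior. For every starting point fixed before the right-hand side and the costs, there are feasible and infeasible instances on which the homogenizing variables $\tau$ and $\kappa$ change order at least $2^{k+1}-1$ times. This happens along every trajectory to optimality that keeps $\tau\kappa$ above a prescribed fraction of the gap. In particular, the quadratic phase of the predictor-corrector algorithm can be delayed for $2^{k+1}-O(k)$ steps.

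We also give a restart rule that is triggered $O(mn\log n)$ times on any linear program with an $m\times n$ matrix of full row rank. With subspace layered least squares steps, it restores an iteration bound polynomial in the dimension for generalized network flows.

**Key words:** Linear programming, interior-point algorithms, self-dual embedding, straight-line complexity, generalized flows, quadratic convergence.

## 1 Introduction

We study the pair of linear programs

$$
\begin{array}{lll}
(LP) & \text{minimize } c^Tx & \text{subject to } Ax=b,\ x\ge 0,\\
(LD) & \text{maximize } b^Ty & \text{subject to } A^Ty+s=c,\ s\ge 0,
\end{array}
$$

where $A\in R^{m\times n}$ has full row rank and $n\ge2$. The vector of ones is denoted by $e$. We call $A$ a *generalized network matrix* if each column has at most one positive and at most one negative entry. Then (LP) is a minimum-cost generalized flow problem: rows are nodes, columns are arcs, and flow is multiplied by a gain as it crosses an arc.

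Ye, Todd and Mizuno [13] embedded (LP) and (LD) in one self-dual program with two homogenizing variables, $\tau$ and $\kappa$. In the limit, $\tau$ is positive if (LP) has a solution, and $\kappa$ is positive otherwise. The predictor-corrector algorithm [9] solves the embedded problem in $O(\sqrt nL)$ iterations, where $L$ is the bit length of the data. Wu, Wu and Ye [12] proved that it also converges quadratically, whether or not (LP) is feasible. By these two measures the embedding costs nothing.

Neither result bounds, in terms of the dimension, the number of iterations that precede the quadratic phase. For the ordinary central path much is known about such questions. Vavasis and Ye [11] obtained an iteration bound that depends only on $A$, and Monteiro and Tsuchiya [10] obtained a related bound for the predictor-corrector algorithm. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that the best iteration count of a path-following method equals, up to a polynomial factor, the *straight-line complexity* of the path.

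This complexity can be exponential for general matrices [1, 3]. Dadush, Koh, Natura, Olver and Végh [4] proved that it is polynomial for generalized networks. They left open whether a similar bound survives the homogeneous and self-dual embedding [5, Section 1.4.1], and developed a multi-stage initialization instead.

We show that the bound does not survive. Fix $k\ge1$ and a fraction $\beta>0$, and consider trajectories of the embedded problem along which

$$
\tau\kappa\ \ge\ \beta\,(x^Ts+\tau\kappa). \tag{1}
$$

The usual narrow and wide neighborhoods impose such a condition. We construct one generalized network matrix with $O(k)$ columns such that, for every starting point, an open set of data $(b,c)$ forces $\tau/\kappa$ to alternate between $2^{k+1}$ large and small values (Theorem 4). This set contains strictly feasible problems as well as infeasible ones. The number of steps is therefore exponential, even if the steps follow polynomial arcs of fixed degree, and quadratic convergence begins exponentially late (Corollary 5). In [1, 3] the ordinary central path is already complicated. Here all ordinary central paths of the matrix have polynomial complexity, so the delay is caused by the embedding.

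We then show how to avoid the delay while keeping the embedding. Once $b$ and $c$ are suitably scaled, all the added complexity comes from the single variable $\tau$ (Lemma 6). A rule that watches $\tau$ and $\kappa$ restarts the algorithm $O(mn\log n)$ times, whatever the data. With the steps of [2], the total iteration count is within a polynomial factor of the worst ordinary straight-line complexity of $A$ and its big-$M$ extension (Theorem 8). A polynomial bound for networks was already obtained in [4, 5] through several auxiliary problems. The new point is that the self-dual embedding alone suffices.

Our examples have exponentially many digits, as the $O(\sqrt nL)$ bound requires. The lower bound concerns path following, and does not cover rounding procedures that leave the region (1). It is thus consistent with the strongly polynomial algorithms recently announced for general linear programs; see [15].

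## 2 The homogeneous and self-dual embedding

Write $z=(x,\tau,s,\kappa)$ and

$$
\langle z,z'\rangle=x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau'.
$$

Let $\mathcal L$ be the linear space of all $z$ for which some $y$ satisfies

$$
Ax=b\tau,\qquad A^Ty+s=c\tau,\qquad \kappa=b^Ty-c^Tx .
$$

Substitution shows that $\langle z,z'\rangle=0$ for $z,z'\in\mathcal L$.

Choose a starting point $z^0>0$ and put $g=(x^0)^Ts^0+\tau^0\kappa^0$. After the free vector $y$ is eliminated, the program of [13] becomes

$$
(HSLP)\qquad \text{minimize } g\theta\quad\text{subject to}\quad z-\theta z^0\in\mathcal L,\quad \langle z,z^0\rangle=g(1+\theta),\quad z\ge0 .
$$

It is its own dual, and its optimal value is zero. A strictly complementary solution yields optimal solutions of (LP) and (LD) if $\tau>0$. Otherwise it yields a certificate that one of them is infeasible [13].

We call $\theta$ the *level* of a feasible point, so $z^0$ has level one. For two feasible points, expanding $\langle z-\theta z^0,z'-\theta'z^0\rangle=0$ gives

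$$
\langle z,z'\rangle=g(\theta+\theta'),\qquad\text{and in particular}\qquad x^Ts+\tau\kappa=g\theta . \tag{2}
$$

The *standard start* is $z^0=e$, with $g=n+1$. Its central path consists of the feasible points $z(\theta)$, $0<\theta\le1$, with $x_is_i=\tau\kappa=\theta$. By (2), for every feasible $z'$,

$$
e^Tz(\theta)\le 2g,\qquad z(\theta)\ge\frac{\theta}{2g}\,e,\qquad z'\le g\Big(1+\frac{\theta'}{\theta}\Big)z(\theta). \tag{3}
$$

Both of our results use the next inequality, which holds for any start. It bounds $\tau$ and $\kappa$ by means of a slightly infeasible solution of (LP) and (LD). For earlier results relating these variables to the size of solutions, see Freund [7].

**Lemma 1.** *Let $A\xi=b$ and $A^Ty+\sigma=c$, with $\xi\ge-\nu x^0$ and $\sigma\ge-\nu s^0$ for some $\nu\ge0$. Put*

$$
\Delta=-\xi^T\sigma,\qquad D=(s^0)^T\xi+(x^0)^T\sigma+\kappa^0+\tau^0\Delta .
$$

*Then every feasible point of (HSLP) with $\theta\le1$ satisfies*

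$$
\kappa+\tau\Delta\le\theta D+2g\nu .
$$

*Proof.* Since $\Delta=b^Ty-c^T\xi$, the vector $\zeta=(\xi,1,\sigma,\Delta)$ lies in $\mathcal L$. Hence $\langle z,\zeta\rangle=\theta\langle z^0,\zeta\rangle=\theta D$. Finally, $x^T\sigma+s^T\xi\ge-\nu\langle z,z^0\rangle\ge-2g\nu$. □

We next recall straight-line complexity. For a linear program with finite optimal value $v^*$, define

$$
x_i^{\max}(G)=\sup\{x_i:\ Ax=b,\ x\ge0,\ c^Tx\le v^*+G\},\qquad G\ge0 .
$$

This function is concave and nondecreasing. For $0<\eta\le1$, let $\mathrm{SLC}_\eta(f)$ be the least number of pieces of a continuous piecewise linear function $h$ with $\eta f\le h\le f$. An infinite function is given complexity one. We use the following known results.

**Theorem 2.**

i. ([2, Theorem 1.4]; see also [5, Theorem 1.6].) *The subspace layered least squares (SLLS) method keeps its iterates in the neighborhood $\|\mathrm{Diag}(x)s-\mu e\|\le\mu/6$, where $\mu=x^Ts/n$, and decreases $\mu$ in every iteration. From a strictly feasible point of this neighborhood with $\mu=\mu_0$, it reaches $\mu\le\mu_1$ in*
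$$
O\Big(\sqrt n\,\log(n/\eta)\sum_i \mathrm{SLC}_\eta(x_i^{\max})\Big)
$$
*iterations, for every $\eta$. The complexities are taken on $[n\mu_1,n\mu_0]$. If it reaches $\mu=0$, its solution is strictly complementary.*

ii. ([4].) *If $A$ is a generalized network matrix and (LP) has a solution, then $\mathrm{SLC}_{1/2}(x_i^{\max})\le n^{O(1)}$ for all $i$, independently of the data.*

In (ii), the choice of $1/2$ rather than an inverse polynomial $\eta$ affects only a logarithmic factor [5, Section 1.3].

## 3 A network with many equilibria

We first work with capacities. An arc $f$ from $u$ to $v$ has a gain $\gamma_f>0$, a cost $c_f$ and a capacity $U_f$. A flow $x_f\in[0,U_f]$ removes $x_f$ units from $u$ and delivers $\gamma_fx_f$ units to $v$. Given node potentials $y$, the reduced cost of $f$ is $c_f+y_u-\gamma_fy_v$.

Our networks have two terminals, called $\mathrm{in}$ and $\mathrm{out}$. An *$(r,p)$-equilibrium* consists of a flow and potentials with these properties:

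- Flow is conserved when $r$ units are supplied at $\mathrm{in}$ and $r$ units are withdrawn at $\mathrm{out}$.
- The terminal potentials are $y_{\rm in}=p$ and $y_{\rm out}=-p$.
- Arcs of positive reduced cost are empty, and arcs of negative reduced cost are full.

The recursion below follows the pattern of Zadeh's network [14], and its mirror symmetry is that of Hochbaum's transformation [8]. We add gains so that the inner network runs through all its equilibria twice, at very different scales, with almost the same products $rp$.

**Lemma 3.** *Let $R\ge2$ and $k\ge0$ be integers, and put $\varepsilon_k=R^{-8^k}$. There is a connected network $\mathcal G_k$ with rational data, $2k+2$ nodes and $6k+1$ arcs that has $(r_j,p_j)$-equilibria for $j=1,\dots,N=2^{k+1}$, where*

$$
1/R=r_1<\dots<r_N\le1/\varepsilon_k,\qquad 1=p_1\ge\dots\ge p_N\ge\varepsilon_k, \tag{4}
$$

$$
r_jp_j\le 2/R\ \text{ for odd } j,\qquad r_jp_j\ge R\ \text{ for even } j. \tag{5}
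$$

*Proof.* The network $\mathcal G_0$ is one arc from $\mathrm{in}$ to $\mathrm{out}$, with gain $1$, cost $-2$ and capacity $R$. It has equilibria with $(r,p)=(1/R,1)$ and $(R,1)$.

Given $\mathcal G_k$, put $\varepsilon=\varepsilon_k$. Form $\mathcal G_{k+1}$ by adding new terminals $\mathrm{in}'$ and $\mathrm{out}'$ and six arcs:

| arc | from | to | gain | cost | capacity |
|---|---|---|---|---|---|
| 1 | in′ | in | $1$ | $0$ | $\varepsilon^{-1}$ |
| 2 | in′ | out | $\varepsilon^{2}$ | $-\varepsilon$ | $\varepsilon^{-3}$ |
| 3 | in′ | in | $\varepsilon^{6}$ | $0$ | $\varepsilon^{-7}$ |
| 4 | out | out′ | $1$ | $0$ | $\varepsilon^{-1}$ |
| 5 | in | out′ | $\varepsilon^{-2}$ | $-\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| 6 | out | out′ | $\varepsilon^{-6}$ | $0$ | $\varepsilon^{-1}$ |

Suppose the old terminals have potentials $\pm p$ and the new ones have potentials $\pm p'$. The reduced costs of arcs 1, 2 and 3 are

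$$
p'-p,\qquad p'+\varepsilon^2p-\varepsilon,\qquad p'-\varepsilon^6p . \tag{6}
$$

Those of arcs 4, 5 and 6 are the same numbers multiplied by $1$, $\varepsilon^{-2}$ and $\varepsilon^{-6}$. Each listed $(r,p)$-equilibrium of $\mathcal G_k$ now extends in two ways.

In the first extension, send $r$ along arcs 1 and 4, leave the other new arcs empty, and take $p'=p$. Since $p\ge\varepsilon$, the signs in (6) are $0,+,+$. This is an $(r,p)$-equilibrium of $\mathcal G_{k+1}$.

In the second extension, fill arcs 1, 2, 4 and 5. Their contributions cancel at both old terminals. Send $\varepsilon^{-6}r$ along arc 3 and $r$ along arc 6, and take $p'=\varepsilon^6p$. Since $p\le1$ and $\varepsilon\le1/2$, the signs in (6) are $-,-,0$. This is an $(r',p')$-equilibrium with

$$
r'=\varepsilon^{-1}+\varepsilon^{-3}+\varepsilon^{-6}r\le\varepsilon^{-8},\qquad rp\le r'p'\le rp+\varepsilon^2 .
$$

List all the first extensions in order, followed by all the second extensions. Then (4) holds with $\varepsilon_{k+1}=\varepsilon^8$, and the parity of each index is preserved. Over the whole recursion a product never decreases, and it increases by at most $\sum_k\varepsilon_k^2\le1/R$. This proves (5). □

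We pass to standard form by the usual splitting of arcs. Replace an arc $f$ from $u$ to $v$ by a new node $w$ and two uncapacitated arcs. The first goes from $u$ to $w$, with gain $1$ and cost $c_f$. The second goes from $v$ to $w$, with gain $1/\gamma_f$ and cost $0$. Give $w$ the demand $U_f$, and give $v$ an additional supply $\gamma_fU_f$. An equilibrium carries over by using the flows $x_f$ and $\gamma_f(U_f-x_f)$ and the potential

$$
y_w=\min\{c_f+y_u,\ \gamma_fy_v\}. \tag{7}
$$

Call the resulting network $\mathcal H$. It has $8k+3$ nodes and $12k+2$ arcs. Let $(A_0,b_0,c_0)$ be its data, where each column has $-1$ at the tail and the gain at the head. Write $\mathbf 1_u$ for the unit vector of node $u$. For each $j$ we have $x^j\ge0$ and $y^j$ such that $s^j=c_0-A_0^Ty^j\ge0$ and

$$
A_0x^j+r_j(\mathbf 1_{\rm in}-\mathbf 1_{\rm out})=b_0,\qquad (x^j)^Ts^j=0,\qquad y^j_{\rm in}=-y^j_{\rm out}=p_j . \tag{8}
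$$

## 4 An analysis of the delay

We now close $\mathcal H$ with a return path whose flow is a large multiple of $r_j$. This flow dominates the norm of the solution, and Lemma 1 then ties $\kappa/\tau$ to the product $r_jp_j$. To handle every starting point, we provide many return paths.

**Theorem 4.** *Let $k\ge1$, $0<\beta<1$ and $\Gamma>1$, and put $N=2^{k+1}$. There is a rational generalized network matrix $A$ of full row rank, with $m=16k+7$ and $n=72k+13$, having the following property. For every starting point $z^0>0$ there are an open set $\Omega$ of data $(b,c)$ and levels $1>\theta_1>\dots>\theta_N>0$ such that:*

i. *The set $\Omega$ contains data for which (LP) and (LD) are strictly feasible, and data for which (LP) is infeasible.*

ii. *For all $(b,c)\in\Omega$, every feasible point of (HSLP) at level $\theta_j$ that satisfies (1) has*
$$
\tau\ge\Gamma\kappa\ \text{ if } j \text{ is odd},\qquad \kappa\ge\Gamma\tau\ \text{ if } j\text{ is even}.
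$$

*Proof.* **The matrix.** Build $\mathcal H$ with $R=\lceil216\,\Gamma/\beta\rceil$, and choose an integer $\Lambda\ge\max_j\|x^j\|_1/r_j$. Take two disjoint copies of $\mathcal H$. For each arc $f$ of either copy, from $u$ to $v$, add two arcs with columns

$$
\mathbf 1_u-\mathbf 1_{\rm out}/\Lambda\qquad\text{and}\qquad \mathbf 1_{\rm in}/\Lambda-\gamma_f\mathbf 1_v,
$$

where the terminals belong to the *other* copy. These two arcs and $f$ form a *triple*, whose columns sum to $(\mathbf 1_{\rm in}-\mathbf 1_{\rm out})/\Lambda$. Finally, add one extra row and one extra column, with a single nonzero entry $1$ where they meet.

This gives a matrix $A$ of the stated size. Suppose $A^Ty=0$. The parallel arcs 1 and 3 have different gains, so they force a zero potential in each copy. Each copy is connected, so $y$ vanishes on both. It also vanishes at the extra node. Hence $A$ has full row rank.

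**The data.** Given $z^0$, choose a triple $T$ that maximizes $W=\sum_{f\in T}s^0_f$. Every arc of the two copies then has $s^0_f\le W$. Call a copy *active* if $T$ joins its terminals. Use the data $(b_0,c_0)$ on the active copy, and set $b=0$ elsewhere. Give cost zero to the arcs of $T$, and a large cost $C$ to all remaining columns.

Let $\xi^j$ equal $x^j$ on the active copy, $\Lambda r_j$ on each arc of $T$, and zero elsewhere. By (8), $A\xi^j=b$.

Use the potentials $y^j$ on the active copy. The three reduced costs on $T$ sum to $-2p_j/\Lambda$. The potentials of the two inner nodes of $T$ are still free, and we choose them so that these reduced costs are

$$
\sigma^j_f=-\frac{2p_j}{\Lambda W}\,s^0_f,\qquad f\in T .
$$

Set all other potentials to zero. If $C$ is large, each reduced cost vector $\sigma^j$ is nonnegative outside $T$. By (8) and the choices of $\Lambda$ and $T$,

$$
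-(\xi^j)^T\sigma^j=2r_jp_j,\qquad (s^0)^T\xi^j\le W\Lambda r_j+W\|x^j\|_1\le2W\Lambda r_j . \tag{9}
$$

For large $C$ the dual is also feasible: take zero potentials everywhere, except for the values (7) at the splitting nodes of the active copy.

Now multiply $b$ and the $\xi^j$ by a large number $\lambda$, and divide $c$, the potentials and the $\sigma^j$ by $\lambda$. Put

$$
\nu_j=\frac{4p_j}{\lambda\Lambda W},\qquad M_j=3\lambda\Lambda Wr_j,\qquad \theta_j=\frac{g\nu_j}{M_j}. \tag{10}
$$

The levels $\theta_j$ decrease strictly by (4). If $\lambda$ is large enough, then $\theta_1<1$, and by (9) the quantities in Lemma 1 satisfy

$$
\xi^j>-\nu_jx^0,\qquad \sigma^j>-\nu_js^0,\qquad \Delta_j>r_jp_j,\qquad D_j<M_j . \tag{11}
$$

These inequalities are strict and $A$ has full row rank. Vectors satisfying them therefore exist for all data in an open neighborhood $\Omega$ of $(b,c)$.

For small $\delta>0$, the data $(b+\delta Ae,\,c+\delta e)$ lie in $\Omega$ and make (LP) and (LD) strictly feasible. Replacing the extra entry of $b$ by $-\delta$ makes (LP) infeasible. This proves (i).

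**The oscillation.** At level $\theta_j$, Lemma 1 and (11) give

$$
\kappa+r_jp_j\,\tau\le3g\nu_j .
$$

Since $\nu_jM_j=12r_jp_j$, conditions (1) and (2) give

$$
\tau\kappa\ge\beta g\theta_j=\frac{\beta g^2\nu_j^2}{12\,r_jp_j}.
$$

Dividing the upper bounds for $\kappa^2$ and $\tau^2$ by this lower bound, we obtain

$$
\frac\kappa\tau\le\frac{108\,r_jp_j}{\beta},\qquad \frac\tau\kappa\le\frac{108}{\beta\, r_jp_j}.
$$

Part (ii) follows from (5) and the choice of $R$. □

Since $n$ depends only on $k$, the parameters $\beta$ and $\Gamma$ may be any functions of $n$.

Let $\theta^l$ be the level of the $l$th iterate of the predictor-corrector algorithm, with predictor steps taken at even $l$. We say that the *quadratic phase* has begun at an even index $l_0$ if, for some constant $K$,

$$
K\theta^{l_0}\le1/2\qquad\text{and}\qquad \theta^{l+2}\le K(\theta^l)^2\ \text{ for all even } l\ge l_0 .
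$$

Such an index exists by [12].

**Corollary 5.** *The following statements hold for the instances of Theorem 4.*

i. *Suppose a continuous curve of feasible points satisfies (1) and leads from level $\theta_1$ to level $\theta_N$. If $\tau$ and $\kappa$ are polynomials of degree at most $q$ on each of its pieces, it has at least $(N-1)/q$ pieces.*

ii. *Take the standard start, $\beta=1/(n+1)$ and $\Gamma>2(n+1)/\eta$. Then, in (HSLP),*
$$
\mathrm{SLC}_\eta(\tau^{\max})+\mathrm{SLC}_\eta(\kappa^{\max})\ge N-1 .
$$

iii. *Take the standard start, $\beta=1/(2n+2)$ and $\Gamma=2$. Then the predictor-corrector algorithm needs at least $N-1$ steps to reach level $\theta_N$, and its quadratic phase cannot begin before step $N-O(k)$.*

*Proof.* (i) At the first visits to the levels $\theta_j$, the signs of $\tau-\kappa$ alternate. After each of the first $N-1$ visits, consider the first zero of $\tau-\kappa$. These zeros are distinct, and each is reached along a piece on which $\tau-\kappa$ is a nonzero polynomial. Such a piece contains at most $q$ of them.

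(ii) The central path satisfies (1). By (3), $z(\theta)\le z^{\max}(g\theta)\le2g\,z(\theta)$. Hence the difference of any two admissible piecewise linear approximations of $\tau^{\max}$ and $\kappa^{\max}$ alternates in sign at the points $g\theta_j$. It has at least $N-1$ pieces.

(iii) The iterates satisfy $\tau\kappa\ge\theta/2$, which is (1). We check that the segments between them do too. A Newton step has centering parameter $\delta\in\{0,1\}$ and length at most one. Let $d_\tau$ and $d_\kappa$ be the components of its direction. Along the step, $\psi=\tau\kappa-\theta/2$ equals

$$
\psi(\alpha)=(1-\alpha)\psi(0)+\alpha\delta\theta/2+\alpha^2d_\tau d_\kappa .
$$

If $d_\tau d_\kappa\ge0$, every term is nonnegative. Otherwise $\psi$ is concave and is nonnegative at both ends. Thus (i) applies with $q=1$.

By (4) and (10), $\theta_1/\theta_N\le R^{3\cdot8^k}$, and here $R=O(k)$. From an even index in the quadratic phase, $2h$ steps reduce the level by a factor of at least $2^{2^h-1}$. Hence only $O(k)$ of the steps between $\theta_1$ and $\theta_N$ can belong to that phase. □

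Part (ii), compared with Theorem 2(ii), gives the negative answer to the question of [5].

Scaling the start to the size of $b$, $c$ and a least-norm solution of $Ad=b$ does not prevent the delay. Indeed, consider the starts $z^0=(\rho e,1,\rho e,\rho^2)$ with $\rho$ in a given range $[1,\bar\rho]$. The proof of Theorem 4 works for all of them with $\lambda=1$, once $\Lambda$ is large enough. The vectors $b$ and $c$ can be chosen independently of $\bar\rho$ and $\Lambda$. So can a solution of $Ad=b$, namely the one that represents zero flow in $\mathcal G_k$.

## 5 A restart rule

In this section $A$ is any real matrix of full row rank. We use the standard start, so $g=n+1$.

Let $S(A)$ be the largest value of $\mathrm{SLC}_{1/2}(x_i^{\max})$ over all variables of all solvable programs whose matrix is $A$ or

$$
\bar A=\begin{pmatrix}A&-A&0\\ I&0&I\end{pmatrix}.
$$

The latter is the big-$M$ matrix of [11]. The number $S(A)$ is finite and is invariant under positive column scalings. If $A$ is a generalized network matrix, then $\bar A$ adds reversed arcs and capacities, and row operations turn it into a generalized network matrix. In that case $S(A)\le n^{O(1)}$ by Theorem 2(ii).

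Call a positive function $f(\theta)$ *$F$-flat* on an interval if either $f$ or $f/\theta$ varies there by a factor of at most $F$. Suppose $f$ is concave, nondecreasing and nonnegative on $[0,\infty)$. Its chords have the form $\alpha_0+\alpha_1\theta$ with $\alpha_0,\alpha_1\ge0$. This gives two facts on any compact interval in $(0,\infty)$ where $f$ is positive.

- If $\mathrm{SLC}_{1/2}(f)\le S$, the interval splits into at most $2S$ parts on which $f$ is $4$-flat. To see this, replace each piece by a chord and split it where $\alpha_0=\alpha_1\theta$.
- If the interval splits into $S$ parts on which $f$ is $F$-flat, then the chords over these parts give $\mathrm{SLC}_{1/F}(f)\le S$.

We will scale the data so that

$$
\|c\|_1\le\frac1{12g}\qquad\text{and}\qquad \|d\|_1\le\frac1{12g}\ \text{ for some } d \text{ with } Ad=b. \tag{12}
$$

Lemma 1 with $(\xi,\sigma)=(d,c)$ and $\nu=1/(12g)$ then gives $\kappa\le2\theta+1/4$. In particular,

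$$
\kappa(\theta)\le1/2\qquad\text{for }\theta\le1/8. \tag{13}
$$

Let $(LP_\nu)$ be the program with data $(A,\ b+\nu Ae,\ c+\nu e)$. Consider a central point with $\kappa\le1/2$, and put $t=\tau-\theta=\tau(1-\kappa)$. Since $\theta/t\le2\kappa$, the pair

$$
\tilde x=(x-\theta e)/t+\nu e,\qquad \tilde s=(s-\theta e)/t+\nu e \tag{14}
$$

is strictly feasible for $(LP_\nu)$ and its dual whenever $\nu\ge2\kappa$.

**Lemma 6.** *Assume (12), and suppose $\tau(\theta)$ is $F$-flat on $[\underline\theta,\bar\theta]\subset(0,1]$. For each coordinate of $z(\theta)$, this interval splits into at most $2S(A)+1$ parts on which that coordinate is $(gF)^{O(1)}$-flat.*

*Proof.* Write $\approx$ for equality up to a factor $(gF)^{O(1)}$. Since $s_i=\theta/x_i$ and $\kappa=\theta/\tau$, it suffices to treat $x_i$.

*Case 1: $\tau$ varies by a factor of at most $F$.* By (2), starting from $z(\bar\theta)$ defines the same feasible set and the same path, with levels divided by $\bar\theta$. A positive scaling of the columns of $A$, and of $b$ and $c$, turns this start into $e$. As (12) is not needed in this case, we may assume $\bar\theta=1$.

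If $\underline\theta>1/(2F)$, the claim follows from (3). Otherwise put $\underline z=z(\underline\theta)$ and $\underline t=\underline\tau-\underline\theta\ge1/(2F)$. Consider the program

$$
\text{minimize }\ \underline s^Tu+e^Tv\quad\text{subject to}\quad A(u-v)=A\underline x,\quad 0\le u\le3g\,e,\quad v\ge0 .
$$

Its standard form has matrix $\bar A$, and its optimal value lies in $[0,g\underline\theta]$. For $\theta\ge\underline\theta$, let $\phi_i(\theta)$ be the largest $u_i$ among feasible points of cost at most $2g\theta$. By concavity, $\phi_i(\theta)\approx u_i^{\max}(g\theta)$. It remains to prove $x_i(\theta)\approx\phi_i(\theta)$. Write $z=z(\theta)$ and $t=\tau-\theta\in[-1,2g]$.

Let $(u,v)$ be feasible with cost at most $2g\theta$, and put $h=u-v-\underline x\in\ker A$. The definition of $\mathcal L$ gives

$$
(\underline s-\underline\theta e)^Th=\underline t\,c^Th,\qquad (s-\theta e)^Th=t\,c^Th .
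$$

We have $\|h\|_1=O(g^2)$ and $|\underline s^Th|=O(g^2\theta)$. The first identity thus yields $|c^Th|=O(g^2F\theta)$, and the second yields $|s^Th|=O(g^3F\theta)$. Also $s^Tv\le4g^2\theta$ and $s^T\underline x\le2g\theta$ by (3) and (2). Therefore $s^Tu=O(g^3F\theta)$, and so $u_i=O(g^3Fx_i)$.

Conversely, $\underline t(x-\theta e)-t(\underline x-\underline\theta e)$ lies in $\ker A$. Put $\alpha=1/(20g)$ and $\omega=t\underline\theta-\underline t\theta$, so that $|\omega|\le3g\theta$. Define

$$
u=(1-\alpha t)\underline x+\alpha\underline t\,x+\alpha\max\{\omega,0\}\,e,\qquad v=\alpha\max\{-\omega,0\}\,e .
$$

Then $A(u-v)=A\underline x$. By (2) and (3), we have $0\le u\le3g\,e$, and the cost is at most $(1.05+0.2+0.3)g\theta$. Hence $\phi_i(\theta)\ge x_i/(40gF)$.

*Case 2: $\tau/\theta=1/\kappa$ varies by a factor of at most $F$.* By (3), every coordinate is $O(g^2)$-flat on the part $\theta\ge1/8$. On the remaining part (13) applies. Let $\nu$ be twice the maximum of $\kappa$ on that part, so that $t\approx\theta/\nu$.

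The vector $\tilde x$ in (14) lies between $x/t$ and $x/t+\nu e$, and $x_i/t\ge\theta/(2gt)\approx\nu$. The same holds for $\tilde s$. Thus

$$
\tilde x_i\approx\nu x_i/\theta,\qquad \tilde x_i\tilde s_i\approx\nu^2/\theta\approx G:=\tilde x^T\tilde s .
$$

In $(LP_\nu)$, every feasible $x'$ within $G$ of the optimal value satisfies $\tilde s^Tx'\le2G$. Hence $\tilde x_i\le x_i^{\max}(G)\le2G/\tilde s_i\approx\tilde x_i$. By concavity,

$$
x_i(\theta)\approx(\theta/\nu)\,x_i^{\max}(\nu^2/\theta).
$$

This transformation preserves flatness, and $(LP_\nu)$ has matrix $A$. □

To count restarts, we attach a number to each basis $B$ of $A$. Let $(\hat x,\hat s)$ be its primal and dual basic solutions for $(b,c)$, feasible or not. The *height* of $B$ is

$$
H_B=e^T(\hat x+\hat s).
$$

The next lemma says that heights can be squared only polynomially often. Its proof is the pigeonhole count used for Siegel's lemma.

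**Lemma 7.** *If $H_1,\dots,H_J$ are heights of bases for the same data, with $H_1\ge2$ and $H_{i+1}\ge H_i^2$, then $J=O(mn\log n)$.*

*Proof.* By induction, $H_j\ge2\prod_{i<j}H_i$. Any two of the $2^J$ products of subsets of these heights therefore differ by a factor of at least two. Consequently the $2^{2^J}$ sums of sets of such products are distinct.

By Cramer's rule, each height is a quotient of integer polynomials in the at most $3mn$ entries of the data. These polynomials have degree at most $m+1$, and their absolute coefficients sum to at most $E=n(m+1)!$.

Multiply all the sums by the product of the $J$ denominators. We obtain distinct values of integer polynomials of degree at most $J(m+1)$, with coefficients bounded by $(2E)^J$. Counting these polynomials and taking logarithms gives

$$
2^J\le\big(J(m+1)+1\big)^{3mn}\log_2\!\big(3(2E)^J\big).
$$

This implies $J=O(mn\log n)$. □

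We can now state the algorithm. Squaring a failed estimate is a device from [11]. Here we square a quantity read from the homogenizing variable.

**Restarted algorithm.** Put $Q=1024g^3$. Solve $Ad=b$ and set $\rho=1+12g\max\{\|c\|_1,\|d\|_1\}$. Carry out the following steps, stopping as soon as an optimal solution of (HSLP) is found.

1. Form (HSLP) for $(A,b/\rho,c/\rho)$ with the standard start. Apply the SLLS method until an iterate has $\tau'<1/Q$.
2. From that iterate, apply the SLLS method until an iterate has $\kappa''<\kappa'/Q$.
3. Replace $\rho$ by $(Q\rho/\tau'')^2$ and return to Step 1.

Since (HSLP) is its own dual, a primal-dual iterate consists of two feasible points whose levels have average $\mu$. We read $\tau$ and $\kappa$ from the first point, $z$. By (3), both points are at most $3g\,z(\mu)$. Their complementary products are at least $5\mu/6$, so

$$
z(\mu)/(4g)\le z\le4g\,z(\mu). \tag{15}
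$$

**Theorem 8.** *Let $A$ have full row rank, and let $b$ and $c$ be arbitrary. The restarted algorithm finds optimal solutions of (LP) and (LD), or a certificate that one of them is infeasible. It uses $O(mn\log n)$ restarts and*

$$
O\big(mn^{2.5}\log^2 n\cdot S(A)\big)
$$

*iterations in total. For generalized network matrices this bound is polynomial in $n$.*

*Proof.* Condition (12) holds in the first run. We will see that $\rho$ increases, so it holds in every run.

Suppose an iterate of Step 1 has $\mu>0$ and $\tau\ge1/Q$. By (15) and (3), $\tau(\theta)$ is $g^{O(1)}$-flat on $[\mu,1]$. Similarly, suppose an iterate of Step 2 has $\mu>0$ and $\kappa\ge\kappa'/Q$. Then $\kappa(\theta)$ varies by a factor $g^{O(1)}$ on $[\mu,\mu']$, so $\tau(\theta)$ is again $g^{O(1)}$-flat.

The program (HSLP) has $2g$ nonnegative variables, and $z(\theta)\le z^{\max}(2g\theta)\le3g\,z(\theta)$. By Lemma 6, each of them has $\mathrm{SLC}_\eta\le2S(A)+1$ on the relevant interval, with $\eta=g^{-O(1)}$. Theorem 2(i) therefore bounds each of Steps 1 and 2 by $O(n^{1.5}\log n\cdot S(A))$ iterations.

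Now consider a run that ends in a restart. Let $(\tau_a,\kappa_a,\theta_a)$ and $(\tau_b,\kappa_b,\theta_b)$ belong to the central points at $\mu'$ and $\mu''$. By (15), $\tau_a\le4g/Q$. Hence $\theta_a=\tau_a\kappa_a\le1/8$, and $\kappa_a\le1/2$ by (13). Put $\nu=\kappa_a/(8g)$. By (15) again,

$$
\kappa_b\le16g^2\kappa_a/Q=\nu/8 .
$$

Thus (14) shows that $(LP_\nu)$ has an optimal basis. Let $H$ be its height for the scaled data, and let $(x^*,s^*)$ be the corresponding optimal pair.

Write $(x^*,s^*)=(\hat x,\hat s)+\nu(\check x,\check s)$, where $(\check x,\check s)$ is the basic pair for the data $(Ae,e)$. The identities $(\check x-e)^T(\check s-e)=0$ and $\check x^T\check s=0$ give $e^T(\check x+\check s)=n$. Therefore

$$
H+n\nu=e^T(x^*+s^*)\ge0 .
$$

Apply Lemma 1 to $\xi=x^*-\nu e$ and $\sigma=s^*-\nu e$. Here $\Delta=\nu H$ and $D=H-n\nu+1+\nu H$. Every central point thus satisfies

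$$
\kappa+(\tau-\theta)\nu H\le2g\nu+\theta(H+1). \tag{16}
$$

At the first point, $(\tau_a-\theta_a)\nu H\ge-\tau_an\nu^2\ge-\nu$. So (16) gives

$$
\kappa_a\le\tfrac38\kappa_a+\tau_a\kappa_a(H+1),
$$

and hence $H\ge5/(8\tau_a)-1\ge2$.

At the second point, $\tau_b-\theta_b\ge\tau_b/2$ and $\theta_b(H+1)\le\tau_b\nu H/4$. So (16) and (15) give $H\le8g/\tau_b\le Q/\tau''$.

For the original data, this basis has height $\rho H$. That height is at least $2\rho$, and its square is at most the next value of $\rho$. Successive restarts therefore produce heights as in Lemma 7, and there are $O(mn\log n)$ of them.

The last run ends with a strictly complementary solution of (HSLP). By [13], it gives the required solutions or certificate. □
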